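# Certifying a dimension reduction against all bounded conditional means in time series with ARCH-type errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional heteroscedasticity; Dimension reduction; Excess risk; Minimax testing; Time series

## Abstract

Dimension reduction for a time series presumes that a few linear combinations of past observations carry the whole conditional mean. We show that this premise can be verified, without any smoothness of the true mean, when the conditional variance is driven by past squared residuals. The variance is an unknown function of a known number of squared residuals. It belongs to a class with finite entropy integral, and its slopes are bounded above and away from zero. The innovations are i.i.d. with an unknown positive bounded density and moments of all orders, and the residuals have bounded fourth moments. The conditional mean and the forecast need only stay within a known distance of an observable baseline, so the mean may depend arbitrarily on the entire past. A contrast of higher-order kurtoses then estimates the excess mean squared error of the forecast up to a constant factor and an additive error of order $n^{-1/2}$. This gives a minimax rate-optimal test of sufficiency for reductions with a sufficiently smooth link, and a confidence interval for the irreducible prediction error. If the variance is driven by past observations instead, no test can uniformly detect an excess error of order $1/\ln n$.

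## 1. Introduction

A forecast is optimal under squared loss when it equals the conditional mean. Sufficient dimension reduction looks for such a forecast among functions $f(\boldsymbol\Phi^\top\boldsymbol X_{t-1})$ of $d$ linear combinations of the last $p$ observations. Park et al. (2009, 2010) developed this approach for time series. Park and Samadi (2020) and Samadi and De Alwis (2023) also reduced the conditional variance, in the spirit of the ARCH model of Engle (1982).

Our starting point is da Silva et al. (2023), who estimate both reductions iteratively when the variance is an unknown function of linear combinations of past squared *residuals*. Their theory takes the sufficiency of the mean reduction as given, and in applications they choose $p$ and $d$ by an information criterion. Such a criterion ranks the candidates on a list. It cannot show that the winner is close to the conditional mean, which may involve more lags or a much rougher function than any candidate.

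Existing theory suggests that this cannot be shown at all. Specification tests such as those of Xia et al. (2004) and Escanciano and Velasco (2006) have power against fixed alternatives, but passing them gives no uniform bound on what has been missed. Uniform power is obtained under smoothness of the alternative (Guerre and Lavergne, 2002). If the noise variance is known, the excess error of a regression fit can be assessed to order $n^{-1/2}$ without smoothness (Li, 1989; Baraud, 2004). If it is unknown, a rough signal looks like noise. For a $\beta$-Hölder regression function of $p$ variables with $\beta\le1$, the minimax error in estimating a constant noise variance is $n^{-1/2}\vee n^{-4\beta/(4\beta+p)}$ (Aronow and Lopatto, 2026). Without smoothness there is no rate (Devroye et al., 2003). Distribution-free lower confidence bounds for the best risk in a very rich class are trivial (Müller et al., 2025).

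Econometricians have long known that the mean and the variance interact. A misspecified mean can produce spurious ARCH (Lumsdaine and Ng, 1999). A GARCH series observed with another additive component generally leaves the original GARCH class (Harvey et al., 1992; Nijman and Sentana, 1996). Heteroscedasticity can also identify parameters that are otherwise unidentified (Sentana and Fiorentini, 2001; Rigobon, 2003). To our knowledge, this literature gives no uniform bound on an arbitrary omitted mean.

In this article, we obtain such a bound at the rate available under known variance, although both the variance function and the innovation law are unknown. The reason is that volatility responds to the true residual and not to the forecaster's error. Any part of the error that could have been predicted leaves a mismatch in the next period's variance. Under the conditions summarized in the abstract, we construct a statistic $T_n$ such that the excess error $R_n$ of a forecast satisfies

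$$R_n+n^{-1/2}\asymp T_n+n^{-1/2}$$

with any prescribed probability. The constants depend on neither the smoothness of the true mean nor the number of lags it involves.

Section 2 describes the model. Section 3 defines the statistic, states the main theorem and applies it to testing and to the selection of $p$ and $d$. Section 4 gives two lower bounds and an identification theorem for unbounded means. Section 5 concludes. The assumptions are listed in Appendix A, and the proofs are in Appendix B.

## 2. Notations and assumptions

Let $\{\mathcal F_t\}$ be a filtration and let $\boldsymbol\varepsilon^2_{t-1}=(\varepsilon_{t-1}^2,\dots,\varepsilon_{t-q}^2)^\top$ for a known $q\ge1$. We observe $x_1,\dots,x_n$ from

$$x_t=\mu_t+\varepsilon_t,\qquad \varepsilon_t=\sigma_te_t,\qquad \sigma_t^2=g(\boldsymbol\Gamma^\top\boldsymbol\varepsilon^2_{t-1}),\qquad t\ge1. \tag{2.1}$$

Here $\mu_t$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and the initial residuals are $\mathcal F_0$-measurable. The link $g$, the $q\times\widetilde d$ matrix $\boldsymbol\Gamma$ and the law of $e_t$ are unknown. We write $\sigma_t=\sigma(\varepsilon_{t-1},\dots,\varepsilon_{t-q})$ and let $\mathcal H$ be the class of candidates for the function $\sigma$.

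The filtration may contain information that the statistician lacks. The only restriction on the mean is $|\mu_t-b_t|\le B$ for an observable baseline forecast $b_t$. Natural baselines are $b_t=0$ for returns and $b_t=x_{t-1}$ for an exchange rate. We assume neither stationarity nor mixing.

A *forecast* is an observable sequence $m=(m_t)$ with $m_t$ measurable with respect to $\mathcal F_{t-1}$. Define

$$\xi_t=\mu_t-m_t,\qquad y_t=x_t-m_t=\xi_t+\varepsilon_t,\qquad R_n(m)=\frac1n\sum_{t=1}^n\xi_t^2. \tag{2.2}$$

The error $y_t$ is observed, whereas the excess error $R_n(m)$ is not.

Our results hold simultaneously over a family $\mathcal M$ of forecasts within distance $B$ of the baseline. The family may be a single forecast produced by any algorithm, including one that is refitted at every date. It may also be a dimension reduction model

$$\mathcal M_{p,d}=\big\{m_t=b_t+f\big(\arctan(\boldsymbol\Phi^\top\boldsymbol X_{t-1})\big):\ \boldsymbol\Phi\in\mathbb R^{p\times d},\ \boldsymbol\Phi^\top\boldsymbol\Phi=\boldsymbol I_d\big\}. \tag{2.3}$$

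Here $\boldsymbol X_{t-1}$ holds the last $p$ values of $x-b$, taken as zero before date 1. The arctangent acts coordinatewise and only compactifies the domain. The link $f$ ranges over the functions with $|f|\le B$ in a centered Hölder ball of order $\beta>\max(1,d/2)$. This smoothness restricts the model under examination and not the true mean.

We write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$, $|u|$ for the maximum norm, $\|\cdot\|_j$ for the $L^j$ norm, and $\nu_j=Ee_t^j$.

## 3. Certification methodology

### 3.1. A kurtosis contrast

Fix $K\ge2$, $\delta\in(0,1]$, an integer $k\ge2$ and a level $M\ge1$. None of these will depend on $n$. Put

$$I=[M,(1+\delta)M],\qquad I'=[KM,2KM],\qquad \widetilde x_t=|x_t-b_t|,\qquad N_t=\max_{1\le i\le q}\widetilde x_{t-i}.$$

We use the following groups of dates $t\in\{2q+1,\dots,n\}$:

$$\begin{aligned}
S_j&=\{t:\widetilde x_{t-i}\in I\text{ for }1\le i\le q+j\},\qquad 0\le j\le q,\\
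A&=\{t:\widetilde x_{t-1}\in I',\ \widetilde x_{t-i}\in I\text{ for }2\le i\le2q\},\\
Q&=\{t:M\le N_t\le2KM\},\qquad Q_\infty=\{t:N_t\ge M\}.
\end{aligned}$$

Dates receive weight $\omega_t=N_t^2$ in $Q_\infty$ and weight $\omega_t=1$ in the other groups. For a group $S$, let $n_S=\sum_{t\in S}\omega_t$ and $\langle v_t\rangle_S=n_S^{-1}\sum_{t\in S}\omega_tv_t$.

For $h\in\mathcal H$, let $h_t=h(y_{t-1},\dots,y_{t-q})$ and $z_t=y_t/h_t$. The smallest kurtosis of order $2k$ attainable on $S$ is

$$\kappa_S(m)=\inf_{h\in\mathcal H}\frac{\big\langle(z_t-\langle z_t\rangle_S)^{2k}\big\rangle_S}{\big\langle(z_t-\langle z_t\rangle_S)^{2}\big\rangle_S^{\,k}}, \tag{3.1}$$

where an undefined ratio is read as zero. With the maximum taken over all $q+4$ groups, our statistic is

$$T_n(m)=\max_S\kappa_S(m)-\kappa_A(m). \tag{3.2}$$

**Theorem 3.1** (Excess error). *Suppose that assumptions A1–A5 in Appendix A hold. There are $K,\delta,k,M$ with the following property. For every $\alpha\in(0,1)$ there are $C_\alpha$ and $n_\alpha$ such that, for $n\ge n_\alpha$, with probability at least $1-\alpha$,*

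$$R_n(m)\le C_\alpha\{T_n(m)+n^{-1/2}\}\quad\text{and}\quad T_n(m)\le C_\alpha\{R_n(m)+n^{-1/2}\}\quad\text{for all }m\in\mathcal M. \tag{3.3}$$

*The tuning constants depend only on the constants in A1–A5, and $C_\alpha,n_\alpha$ depend only on these and on $\alpha$.*

**Remark 3.1.** The proof rests on three observations.

First, the errors $y_t=y$ and $y_t=-y$ give the same fitted volatility $h_{t+1}$ for every $h\in\mathcal H$. They give different true volatilities unless $\xi_t=0$. Hence no variance model can absorb an omitted mean.

Second, a fluctuating ratio $\sigma_t/h_t$ raises kurtosis, a familiar property of scale mixtures (Clark, 1973). The omitted mean also affects kurtosis directly, with either sign, but for large $k$ the scale effect dominates.

Third, the unknown kurtosis of $e_t$ can be read from the group $A$, where a large shock has just made the omitted mean relatively unimportant. This resembles identification at infinity (Chamberlain, 1986). However, the bias on $A$ need only be a small fraction of the signal in the other groups. The thresholds can therefore stay fixed, which preserves the rate $n^{-1/2}$.

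### 3.2. Testing sufficiency and bounding predictability

Write $T_n(\mathcal M)$ and $R_n(\mathcal M)$ for the infima over $m\in\mathcal M$. We reject the hypothesis $\mu\in\mathcal M$ when $T_n(\mathcal M)>C_\alpha n^{-1/2}$.

**Corollary 3.1** (Test of sufficiency). *Suppose that A1–A5 hold and $n\ge n_\alpha$. If $\mu\in\mathcal M$, the test rejects with probability at most $\alpha$. For every $\mu$ allowed by A4,*

$$P\big\{\text{the test accepts and }R_n(\mathcal M)>C_\alpha(C_\alpha+1)n^{-1/2}\big\}\le\alpha.$$

For $\mathcal M=\mathcal M_{p,d}$ this tests the reduction (2.3) against all bounded departures from the baseline. For the single forecast $m_t=b_t=x_{t-1}$ it tests the martingale hypothesis. In root mean square, the separation rate is $n^{-1/4}$.

Next, let $\mathrm{MSPE}_n(m)=n^{-1}\sum_{t\le n}y_t^2$. The corresponding error of the optimal forecast is $n^{-1}\sum_{t\le n}\varepsilon_t^2$.

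**Corollary 3.2** (Irreducible error). *Suppose that A1–A5 hold. There is $C'_\alpha$ such that, for large $n$ and with probability at least $1-\alpha$, all the intervals*

$$\big[\mathrm{MSPE}_n(m)-C'_\alpha\{T_n(m)+n^{-1/2}\},\ \mathrm{MSPE}_n(m)+C'_\alpha n^{-1/2}\big],\qquad m\in\mathcal M,$$

*contain $n^{-1}\sum_{t\le n}\varepsilon_t^2$. Their lengths are $O_p\{R_n(m)+n^{-1/2}\}$. Both statements are uniform over the processes satisfying A1–A5.*

Thus coverage does not require a good forecast, and the interval shortens automatically when the forecast is good.

### 3.3. Selection of hyperparameters

Arrange finitely many pairs $(p,d)$ in order of preference, and let $\tau_n=n^{-1/2}\ln n$. Select the first pair with $T_n(\mathcal M_{p,d})\le\tau_n$. If there is none, report that no candidate is sufficient.

**Corollary 3.3** (Selection). *Suppose that A1–A4 hold.*

*(i) On the event that a pair is selected, its model has $R_n(\mathcal M_{p,d})=O_p(\tau_n)$, uniformly over $\mu$.*

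*(ii) Suppose that a listed model contains $\mu$, and that $R_n(\mathcal M_{p,d})/\tau_n\to\infty$ in probability for every earlier one. Then that model is selected with probability tending to one.*

Part (i) compares the selected model with the true conditional mean, even if every candidate is misspecified.

## 4. Optimality and identification

Let $b_t=0$, let $x_t=\varepsilon_t=0$ for $t\le0$, and fix a model $\mathcal M_{p,d}$. Denote by $P^0$ the law of the Gaussian ARCH(1) series

$$\mu_t=0,\qquad\sigma_t^2=1+\varepsilon_{t-1}^2/2,\qquad e_t\sim N(0,1). \tag{4.1}$$

It satisfies A1–A4 with suitable constants, and its mean belongs to $\mathcal M_{p,d}$.

**Theorem 4.1** (The rate is optimal). *For all $\alpha,\alpha'\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Given any test with level $\alpha$ under $P^0$, there is a measurable $f:\mathbb R^2\to[-B,B]$ such that the series with mean $f(x_{t-1},x_{t-2})$ and the residuals of (4.1) satisfies*

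$$P\big\{\text{the test accepts and }R_n(\mathcal M_{p,d})\ge cn^{-1/2}\big\}\ge1-\alpha-\alpha'.$$

Hence the rate in Corollary 3.1 is minimax. Knowing $g$, $\boldsymbol\Gamma$ and the innovation law would not improve it.

Many nonparametric models let the variance depend on past observations (Masry and Tjøstheim, 1995). Consider the simplest such specification,

$$x_t=f(x_{t-1})+(a_0+x_{t-1}^2/2)^{1/2}e_t,\qquad e_t\sim N(0,1),\qquad a_0\in[1/2,1]. \tag{4.2}$$

It contains the same null law $P^0$, at $f=0$ and $a_0=1$.

**Theorem 4.2** (Observation-driven variance). *For all $\alpha,\alpha'\in(0,1)$ the following holds for large $n$. Given any test with level $\alpha$ under $P^0$, there are $a_0$ and a measurable $f:\mathbb R\to[-B,B]$ such that (4.2) satisfies*

$$P\big\{\text{the test accepts and }R_n(\mathcal M_{p,d})\ge B^2/(8\ln n)\big\}\ge1-\alpha-\alpha'.$$

**Remark 4.1.** Heteroscedasticity alone therefore does not give Theorem 3.1. The gain comes from the dependence of the variance on unobserved residuals, which da Silva et al. (2023) single out as an obstacle to estimation.

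For identification, a comparison of tails can replace the bound on the mean.

**Theorem 4.3** (Unbounded means). *Suppose that A1–A3 hold, with no bound on $\mu$ or on the forecast $m$. Suppose that $y_t=h(y_{t-1},\dots,y_{t-q})e'_t$ for $t>q$, where $h\in\mathcal H$, each $e'_t$ is independent of $y_1,\dots,y_{t-1}$, and the $e_t'$ have a common density satisfying A1. If*

$$\liminf_{j\to\infty}\|e'_t\|_j/\|e_t\|_j<\infty,$$

*then $R_n(m)=O_p(n^{-1/2})$. If in addition $\{\mu_t-m_t\}$ is stationary, then $m_t=\mu_t$ almost surely.*

In particular, adding a nonzero stationary predictable component to a Gaussian series of this ARCH class never produces another Gaussian series of the class.

## 5. Concluding remarks

Under A1–A5, the volatility equation reveals how far a forecast is from the conditional mean, even when that mean is too complex to be learned. The sufficiency of a reduction then becomes testable at a rate free of the dimension and smoothness of the alternative.

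The results concern rates. The constants in the proof are large, the groups contain a small fraction of the dates, and we make no claim about moderate samples or about computing (3.1). The excess error is determined only up to a constant factor. The variance equation is a maintained assumption. Unknown $q$, GARCH recursions and innovations with polynomial tails are not covered.

## Appendix A. Assumptions and notations

For a pseudometric space $(\Theta,\rho)$ with covering numbers $\mathcal N(u)$, let $J(\Theta)=\int_0^1\{\ln\mathcal N(u)\}^{1/2}du$. Fix known constants $q$, $L\ge1$, $B>0$ and $\bar\nu_1,\bar\nu_2,\dots$, and a nonincreasing function $\underline\varphi:[0,\infty)\to(0,\infty)$.

**(A1)** The $e_t$ have a common density $\varphi$ with mean zero and variance one. Moreover, $\underline\varphi(|z|)\le\varphi(z)\le L$ for all $z$, and $E|e_t|^j\le\bar\nu_j$ for all $j$.

**(A2)** $\sigma\in\mathcal H$. Each $h\in\mathcal H$ has the form $h(u)^2=G(u_1^2,\dots,u_q^2)$, where $G$ is continuously differentiable and $G(0)$ and all first partial derivatives of $G$ lie in $[1/L,L]$. For the distance $\|\ln h-\ln h'\|_\infty$, we have $J(\mathcal H)\le L$.

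**(A3)** $E\varepsilon_t^4\le L$ for all $t$.

**(A4)** $|\mu_t-b_t|\le B$ for all $t$, where $b$ is a forecast.

**(A5)** Every $m\in\mathcal M$ satisfies $|m_t-b_t|\le B$. There are a pseudometric $\rho$ with $J(\mathcal M)\le L$ and $\mathcal F_{t-1}$-measurable variables $\Lambda_t$ with $E\Lambda_t^4\le L$ such that $|m_t-m'_t|\le\Lambda_t\rho(m,m')$.

**Remark A.1.** A1 allows skewed laws and includes normal, Laplace and finite normal mixture innovations.

A2 includes linear ARCH($q$) models with coefficients in $[1/L,L]$. For a nonparametric example, take

$$g(v)=(1+|v|_1)\,\widetilde g\{v/(1+|v|_1)\},$$

with $\widetilde g$ in a Hölder ball of order $\beta>\max(1,\widetilde d/2)$ and $\boldsymbol\Gamma$ nonnegative with unit columns. Retain the pairs that obey the bounds in A2. Then $\ln h$ is Lipschitz in $(\widetilde g,\boldsymbol\Gamma)$ for the supremum norm. The Hölder ball has entropy $O(u^{-\widetilde d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so $J(\mathcal H)<\infty$.

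The same entropy bound, with A3 and A4, gives A5 for $\mathcal M_{p,d}$ after enlarging $L$. Here $\Lambda_t$ is a multiple of $1+|\boldsymbol X_{t-1}|$. For a single forecast one may take $b=m$, and A4–A5 reduce to $|\mu_t-m_t|\le B$.

## Appendix B. Proofs of the results in Sections 3 and 4

### B.1. Preliminary lemmas

Subtracting $b_t$ from $x_t$, $\mu_t$ and $m_t$, we assume $b_t=0$. We always take $M\ge4B/\delta$.

The letters $c,C$ denote positive constants that depend only on the constants in A1–A5. **They do not depend on $K,\delta,k,M$** unless this is displayed, as in $C(K,\delta)$. The symbol $\asymp$ follows the same rule.

An $O_p$ term may depend on the tuning constants. It is uniform over the processes satisfying A1–A5, and the bound applies to its supremum over $m$, $h$ and the scalar $\gamma$ introduced below. Suprema may be taken over countable dense sets. Shifting a sum by at most $2q$ dates will change only a bounded number of bounded terms, which we absorb in $O_p(\sqrt n)$.

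By A2, every $h\in\mathcal H$ is even in each coordinate and satisfies $h(u)\asymp1+|u|$ and $|h(u)-h(u')|\le C|u-u'|$. Consequently, for $t>q$,

$$\sigma_t\asymp h_t\asymp1+N_t,\qquad|\xi_t|\le2B,\qquad EN_t^4\le C. \tag{B.1}$$

If $h'_t$ is computed from $(m',h')$, then

$$|\ln h_t-\ln h'_t|\le\|\ln h-\ln h'\|_\infty+\frac{C\rho(m,m')}{1+N_t}\sum_{i=1}^q\Lambda_{t-i}. \tag{B.2}$$

The variable $\zeta_t^*=(1+N_t)(1+N_t+\sum_{i=0}^q\Lambda_{t-i})$ is $\mathcal F_{t-1}$-measurable, and $E\zeta_t^{*2}\le C$.

The first lemma combines chaining with a self-normalized inequality of the type in Bercu and Touati (2008).

**Lemma B.1.** *Fix an integer $r\ge0$, and let $D_t(\theta)$, $\theta\in\Theta$, be $\mathcal F_{t+r}$-measurable. Suppose that $|D_t(\theta)|\le\zeta_t$ and $|D_t(\theta)-D_t(\theta')|\le\zeta_t\rho(\theta,\theta')$, where $\sup_tE\zeta_t^2$ and $J(\Theta)$ are bounded. Then*

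$$\sup_\theta\Big|\sum_{t\le n}\{D_t(\theta)-E_{t-1}D_t(\theta)\}\Big|=O_p(\sqrt n).$$

*Proof.* After doubling $\zeta_t$ and truncating $\rho$, assume $\rho\le1$. Treat each residue class of $t$ modulo $r+1$ separately, so that the centered terms are martingale differences. Let $Y_t$ be the difference of the centered terms at $\theta$ and $\theta'$. Then $|Y_t|\le\bar\zeta_t\rho(\theta,\theta')$, where $\bar\zeta_t=\zeta_t+E_{t-1}\zeta_t$.

The inequality $e^{v-v^2/2}\le1+v+v^2/2$ gives, for real $u$,

$$E\exp\Big\{u\sum Y_t-\frac{u^2}2\sum(Y_t^2+E_{t-1}Y_t^2)\Big\}\le1.$$

The event $\Omega_a=\{\sum(\bar\zeta_t^2+E_{t-1}\bar\zeta_t^2)\le an\}$ has probability $1-O(1/a)$, and

$$P\Big(\Big|\sum Y_t\Big|>v,\ \Omega_a\Big)\le2\exp\Big\{-\frac{v^2}{2an\rho(\theta,\theta')^2}\Big\}.$$

Thus the centered sum multiplied by $1_{\Omega_a}/\sqrt{an}$ has sub-Gaussian increments. By Dudley's inequality, the expected supremum of these increments is at most a universal multiple of $J(\Theta)$ (van der Vaart and Wellner, 1996, Corollary 2.2.8). At one fixed $\theta$, Chebyshev's inequality applies. □

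**Lemma B.2** (The groups). *For every $K$ there is $\delta$ such that, for all $M\ge\max(1,4B/\delta)$:*

*(i) $n/n_S=O_p(1)$ and $n_S/n=O_p(1)$ for every group $S$;*

*(ii) with probability tending uniformly to one, $n_{S_{j+1}}\le C\delta n_{S_j}$ for $0\le j<q$, and $n_Q\le C(K,\delta)\min(n_A,n_{S_q})$;*

*(iii) $\langle\xi_{t-i}^2\rangle_A\le C\langle\xi_t^2\rangle_{S_{q-i}}+O_p(n^{-1/2})$ for $1\le i\le q$.*

*Proof.* Let $\sigma_*=\sigma(M,\dots,M)\asymp M$ and $\pi=P(\sigma_*|e_t|\in I')$. By A1, $\pi\ge c(K)$. For $t\in S_0$ we have $|\sigma_t-\sigma_*|\le C\delta M$ and $|\mu_t|\le\delta M$. Since $\varphi\le L$, it follows that $|P_{t-1}(|x_t|\in I')-\pi|\le CK\delta$. Choose $\delta$ so that $CK\delta\le c(K)/2$. Using both density bounds for the interval $I$, we obtain

$$P_{t-1}(|x_t|\in I)\asymp\delta,\qquad P_{t-1}(|x_t|\in I')\asymp\pi,\qquad t\in S_0. \tag{B.3}$$

(i) The event $t+2q\in A$ prescribes an interval for each of $|x_t|,\dots,|x_{t+2q-1}|$, and so does the event $t+2q\in S_q$. If $N_t\le a$, each event has $P_{t-1}$-probability at least $c(a,K,\delta,M)$, by A1 and (B.1). By Markov's inequality, the probability that more than $n/2$ dates have $N_t>a$ is at most $C/a^4$. Lemma B.1 now gives $n/n_A=O_p(1)$ and $n/n_{S_q}=O_p(1)$. Every other group contains $S_q$ and has weights at least one. Finally, $En_S\le Cn$ by (B.1).

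(ii) We have $t+1\in S_{j+1}$ exactly when $t\in S_j$ and $|x_t|\in I$. The first claim follows from (B.3), Lemma B.1 and (i).

If $t\in Q$, the volatility stays in $[cM,CKM]$ along either pattern used in (i). Each pattern then has conditional probability at least $c(K,\delta)$, whatever $M$ is. Lemma B.1 and (i) give the second claim.

(iii) We have $t+i\in A$ exactly when $t\in S_{q-i}$, the values $|x_t|,\dots,|x_{t+i-2}|$ lie in $I$, and $|x_{t+i-1}|\in I'$. By (B.3), $P_{t-1}(t+i\in A)\asymp\delta^{i-1}\pi\,1\{t\in S_{q-i}\}$. Lemma B.1 yields

$$\sum_{t\in A}\xi_{t-i}^2\le C\delta^{i-1}\pi\sum_{t\in S_{q-i}}\xi_t^2+O_p(\sqrt n),\qquad n_A\ge c\,\delta^{i-1}\pi\,n_{S_{q-i}}-O_p(\sqrt n).$$

Divide and use (i). □

From now on, $\delta$ is as in Lemma B.2. Put $\lambda(v)=\min(v^2,k^{-2})$ and $\ell_t=\ln(\sigma_t/h_t)-\gamma$. For each $m$, define

$$V_S=\inf_{h\in\mathcal H,\,\gamma\in\mathbb R}\langle\lambda(\ell_t)\rangle_S,\qquad W_S=\Big\langle\frac{\xi_t^2}{\sigma_t^2}\Big\rangle_S,\qquad U_S=\sum_{i=1}^q\Big\langle\frac{\xi_{t-i}^2}{\sigma_t^2}\Big\rangle_S,\qquad Z_S=\frac1{k^2}\Big(\frac{\kappa_S}{\nu_{2k}}-1\Big).$$

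By (B.1), the infimum may be restricted to $|\gamma|\le C$.

**Lemma B.3** (Kurtosis expansion). *There is a sequence $\eta_k\to0$, depending only on the constants in A1–A5, such that for $M\ge C(k)$ and every group $S$,*

$$cV_S-\eta_kW_S-O_p(n^{-1/2})\le Z_S\le CU_S+\eta_kW_S+O_p(n^{-1/2}).$$

*Proof. Step 1: passage to a mixture.* We have $z_t=\xi_t/h_t+(\sigma_t/h_t)e_t$. For $j\le2k$, apply Lemma B.1 to $1\{t\in S\}\omega_tz_t^j$, indexed by $(m,h)$. By (B.1) and (B.2), we may take $\zeta_t=C(k)(1+|e_t|)^{2k}\zeta_t^*$. With Lemma B.2(i), this gives

$$\langle z_t^j\rangle_S=\langle E_{t-1}z_t^j\rangle_S+O_p(n^{-1/2}).$$

The leading terms are the moments of a location-scale mixture of $\varphi$. They are bounded by $C(k)$, and the mixture has variance at least $c$. Hence the ratio in (3.1) differs by $O_p(n^{-1/2})$ from the same ratio for the mixture.

Choose $\gamma$ by $e^{2\gamma}=\langle\sigma_t^2/h_t^2\rangle_S$, and set

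$$s_t=e^{\ell_t},\qquad a_t=e^{-\gamma}\{\xi_t/h_t-\langle\xi_t/h_t\rangle_S\},\qquad w=\langle a_t^2\rangle_S.$$

Then $\langle s_t^2\rangle_S=1$, $\langle a_t\rangle_S=0$ and $w\le CW_S$. Since $N_t\ge M$ on every group, $|\ell_t|\le C$ and $|a_t|\le C/M$ on $S$. The ratio is invariant under affine maps, so for the mixture it equals

$$\nu_{2k}\frac{\langle F(a_t,s_t)\rangle_S}{(1+w)^k},\qquad F(a,s)=\frac{E(a+se_1)^{2k}}{\nu_{2k}}. \tag{B.4}$$

*Step 2: a pointwise bound.* Let $\theta_k\le1$ be the supremum of $\nu_{2k}^{-1/(2k)}$ over the densities allowed by A1. Since $\nu_{2k}\ge r^{2k}\underline\varphi(r+1)$ for every $r>0$, we have $\theta_k\to0$. Lyapunov's inequality gives $|\nu_{2k-j}|/\nu_{2k}\le\theta_k^j$.

For $s=e^\ell$, let $\Psi(\ell)=s^{2k}-1-k(s^2-1)$. Its derivative $2ke^{2\ell}(e^{2(k-1)\ell}-1)$ has the sign of $\ell$, and has absolute value comparable to $k^2|\ell|$ when $|\ell|\le1/k$. Therefore

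$$\Psi(\ell)\ge ck^2\lambda(\ell)\ \text{ for all }\ell,\qquad\Psi(\ell)\le Ck^2\ell^2\ \text{ for }|\ell|\le1/k. \tag{B.5}$$

We claim that, for $|\ell|\le C$, $|a|\le C/M$ and $M\ge C(k)$,

$$\Big|F(a,s)-s^{2k}-2k\frac{\nu_{2k-1}}{\nu_{2k}}a\Big|\le\frac12\Psi(\ell)+Ck^2\theta_k^2a^2. \tag{B.6}$$

By the binomial theorem, the left side is at most

$$2k\theta_k|a|\,|s^{2k-1}-1|+\sum_{j=2}^{2k}\binom{2k}j(\theta_k|a|)^js^{2k-j}.$$

If $|\ell|\le1/k$ and $2k|a|\le1$, this is at most $Ck^2\theta_k|a||\ell|+Ck^2\theta_k^2a^2$. Young's inequality and (B.5) then give (B.6). If $|\ell|>1/k$, then $\Psi(\ell)\ge c$, while the last display is at most $C(k)/M$. This proves the claim.

*Step 3: averaging.* Let $D=\langle\Psi(\ell_t)\rangle_S=\langle s_t^{2k}\rangle_S-1$. Average (B.6), using $\langle a_t\rangle_S=0$. For $M\ge C(k)$ we have $1/2\le1-kw\le(1+w)^{-k}\le1$. Hence

$$\frac D4-(k+Ck^2\theta_k^2)w\le\frac{\langle F(a_t,s_t)\rangle_S}{(1+w)^k}-1\le\frac{3D}2+Ck^2\theta_k^2w.$$

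By (B.5), $D\ge ck^2V_S$ for every $h$. This gives the lower bound with $\eta_k=C(k^{-1}+\theta_k^2)$.

For the upper bound, take $h=\sigma$. On $S$,

$$|\ln(\sigma_t/h_t)|\le C\sum_{i=1}^q|\xi_{t-i}|/\sigma_t\le C/M,\qquad|\gamma|\le C\langle|\ln(\sigma_t/h_t)|\rangle_S.$$

Thus $|\ell_t|\le1/k$ for $M\ge C(k)$, and (B.5) gives $D\le Ck^2U_S$. □

**Lemma B.4** (Reflection). *For $M\ge C(k)$, the following hold up to additive terms $O_p(n^{-1/2})$:*

$$W_{S_j}\le CV_{S_{j+1}}\ \ (0\le j<q),\qquad W_Q\le C(K)V_Q,\qquad W_{Q_\infty}\le CV_{Q_\infty},\qquad R_n\le O_p(1)V_{Q_\infty}.$$

*Proof.* Fix $(m,h,\gamma)$. Let $r\ge M$ be $\mathcal F_{t-1}$-measurable and let $\delta'\in\{\delta,1\}$. We first show that

$$E_{t-1}\big[1\{r\le|x_t|\le(1+\delta')r\}\lambda(\ell_{t+1})\big]\ge c\,\delta'\chi(r/\sigma_t)\frac{\xi_t^2}{\sigma_t^2},\qquad\chi(v)=\frac{v^3\underline\varphi(3v)}{(1+v^2)^2}. \tag{B.7}$$

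Condition on $\mathcal F_{t-1}$, so that $\xi_t$ is fixed and $\ell_{t+1}$ is a function of $y_t$. Let $y\in[r+B,(1+\delta')r-B]$, an interval of length at least $\delta'r/2$. Both outcomes $y_t=\pm y$ belong to the event in (B.7). At both, $|\varepsilon_t|\le3r$, so the conditional density of $y_t$ is at least $\sigma_t^{-1}\underline\varphi(3r/\sigma_t)$.

The two outcomes give the same $h_{t+1}$. Their values of $\varepsilon_t^2$ are $(y-\xi_t)^2$ and $(y+\xi_t)^2$. By A2, the two values of $\sigma_{t+1}^2$ differ by at least $4r|\xi_t|/L$, and both are at most $C(r^2+\sigma_t^2)$. The two values of $\ell_{t+1}$ therefore differ by at least $2\Delta$, where

$$\Delta=\frac{c\,r|\xi_t|}{r^2+\sigma_t^2}\le\frac CM\le\frac1k.$$

At one of the outcomes, then, $\lambda(\ell_{t+1})\ge\Delta^2$. Integration over $y$ proves (B.7).

Next, apply Lemma B.1 to $D_t=1\{t+1\in S\}\omega_{t+1}\lambda(\ell_{t+1})$, indexed by $(m,h,\gamma)$, with $\zeta_t=C\zeta_{t+1}^*$. This gives

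$$n_SV_S\ge\inf_{h,\gamma}\sum_tE_{t-1}D_t-O_p(\sqrt n).$$

The right side of (B.7) does not involve $(h,\gamma)$, and $\chi$ is bounded away from zero on compact subsets of $(0,\infty)$. We use (B.7) in three ways.

* Let $S=S_{j+1}$ and $t\in S_j$, and take $r=M$, $\delta'=\delta$. The event in (B.7) implies $t+1\in S_{j+1}$, and $r/\sigma_t\asymp1$. Thus $n_{S_{j+1}}V_{S_{j+1}}\ge c\delta n_{S_j}W_{S_j}-O_p(\sqrt n)$. The factor $\delta$ cancels by Lemma B.2(ii).

* Let $S=Q$ and $t\in Q$, and take $r=M$, $\delta'=1$. The event implies $t+1\in Q$, and $c/K\le r/\sigma_t\le C$. Thus $n_QV_Q\ge c(K)n_QW_Q-O_p(\sqrt n)$.

* Let $S=Q_\infty$, and for any $t$ take $r=\max(M,\sigma_t)$, $\delta'=1$. The event implies $t+1\in Q_\infty$ and $\omega_{t+1}\ge\sigma_t^2$, so $E_{t-1}D_t\ge c\chi(r/\sigma_t)\xi_t^2$. For $t\in Q_\infty$, we have $1\le r/\sigma_t\le C$ and $\omega_t\le C\sigma_t^2$. Hence $n_{Q_\infty}V_{Q_\infty}\ge cn_{Q_\infty}W_{Q_\infty}-O_p(\sqrt n)$. For all $t$, we have $1\le r/\sigma_t\le CM$. Hence also $n_{Q_\infty}V_{Q_\infty}\ge c(M)nR_n-O_p(\sqrt n)$.

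Lemma B.2(i) completes the proof. □

### B.2. Proof of Theorem 3.1

In this proof, inequalities hold up to additive terms $O_p(n^{-1/2})$, uniformly in $m$. Let $V=\max_SV_S$.

We have $\sigma_t\ge cKM$ on $A$ and $\sigma_t\le CM$ on each $S_j$. Lemmas B.2(iii) and B.4 therefore give

$$U_A\le CK^{-2}\max_{j<q}W_{S_j}\le CK^{-2}V. \tag{B.8}$$

Every group other than $Q_\infty$ is contained in $Q$ and contains $A$ or $S_q$. For such a group, Lemma B.2(ii) gives $W_S\le(n_Q/n_S)W_Q\le C(K,\delta)W_Q$. By Lemma B.4,

$$\max_SW_S\le C(K,\delta)V. \tag{B.9}$$

Apply the lower bound of Lemma B.3 to a group attaining $V$, and the upper bound to $A$. With (B.8) and (B.9), we obtain

$$\frac{T_n}{k^2\nu_{2k}}=\max_SZ_S-Z_A\ge\big\{c-CK^{-2}-\eta_kC(K,\delta)\big\}V.$$

Now choose the tuning constants in the following order:

1. Take $K$ so that $CK^{-2}\le c/4$.
2. Take $\delta$ from Lemma B.2.
3. Take $k$ so that $\eta_kC(K,\delta)\le c/4$.
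4. Take $M$ large enough for Lemmas B.2–B.4.

The expression in braces is then at least $c/2$. Since $\nu_{2k}\ge1$, we have $V\le CT_n$. The last bound of Lemma B.4 gives $R_n\le O_p(1)T_n$.

Conversely, Lemma B.3 gives $T_n\le C(k)\max_S(U_S+W_S)$. Since $\omega_t\le C\sigma_t^2$ in every group,

$$U_S+W_S\le C(n/n_S)R_n=O_p(1)R_n.$$

Restoring the additive terms proves (3.3). □

### B.3. Proofs of Corollaries 3.1–3.3

Taking infima in (3.3) shows that the same inequalities hold for $R_n(\mathcal M)$ and $T_n(\mathcal M)$. This proves Corollary 3.1.

For Corollary 3.2, apply Lemma B.1 to $\xi_t\varepsilon_t$ with $\zeta_t=(2B+\Lambda_t)|\varepsilon_t|$. Uniformly in $m$,

$$\mathrm{MSPE}_n(m)=n^{-1}\sum_{t\le n}\varepsilon_t^2+R_n(m)+O_p(n^{-1/2}).$$

The first inequality in (3.3) gives coverage, and the second gives the length.

For Corollary 3.3, choose $L$ so that A5 holds for all listed models. The first inequality in (3.3) gives (i), and shows that the earlier models in (ii) are rejected with probability tending to one. The second shows that a model containing $\mu$ has $T_n(\mathcal M_{p,d})=O_p(n^{-1/2})=o_p(\tau_n)$. □

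### B.4. Proof of Theorem 4.1

Call a date $t$ *active*, and write $\iota_t=1$, if $x_{t-1}\in[0,1)$ and $x_{t-2}\in[-1,0)$. Otherwise let $\iota_t=0$. Two consecutive dates cannot both be active. Let $a^2=c_0n^{-1/2}$. Let $\widetilde P$ be the law of the process with mean $\mu_t=a\varsigma_t\iota_t$ and the residuals of (4.1), where the $\varsigma_t$ are independent fair signs, independent of the innovations.

*Distance from $P^0$.* Given the past observations, the law of $x_t$ is the same under $\widetilde P$ and $P^0$ unless $t$ or $t-1$ is active. Suppose that $t$ is active, so that $\mu_{t-1}=\mu_{t+1}=0$. Let $\phi_s$ be the $N(0,s^2)$ density. Under $P^0$, the conditional density of $(x_t,x_{t+1})$ is

$$\psi(u,v)=\phi_s(u)\phi_{\sigma(u)}(v),\qquad s=\sigma(x_{t-1})\in[1,2].$$

Under $\widetilde P$ it is $\{\psi(u-a,v)+\psi(u+a,v)\}/2$. By Taylor's formula with integral remainder, the $\chi^2$ divergence of this mixture from $\psi$ is at most

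$$\frac{a^4}4\sup_{|a'|\le a}\iint\frac{\{\partial_u^2\psi(u+a',v)\}^2}{\psi(u,v)}\,du\,dv.$$

The first two derivatives of $\ln\sigma$ are bounded. Hence $|\partial_u^2\psi|\le C\{1+u^2+v^4/\sigma(u)^4\}\psi$, and $\sigma(u+a')^2/\sigma(u)^2\in[2/3,3/2]$ for small $a$. Integrating first in $v$ and then in $u$ bounds the double integral by $C$.

By the chain rule, the Kullback–Leibler divergence of the law of $(x_1,\dots,x_n)$ under $\widetilde P$ from its law under $P^0$ is at most $Cna^4=Cc_0^2$. By Pinsker's inequality, we may choose $c_0$ so that the test accepts with $\widetilde P$-probability at least $1-\alpha-\alpha'/3$.

*Size of the excess error.* For $m\in\mathcal M_{p,d}$,

$$R_n(m)\ge\frac{a^2}n\sum_t\iota_t-\frac{2a}n\Big|\sum_t\iota_t\varsigma_tm_t\Big|.$$

The argument for Lemma B.2(i) gives $n/\sum_t\iota_t=O_p(1)$. Apply Lemma B.1 in the filtration that reveals $(\varsigma_t,e_t)$ at date $t$. It shows that the last term is $O_p(an^{-1/2})=o_p(a^2)$, uniformly in $m$. Thus, for small $c$ and large $n$, $R_n(\mathcal M_{p,d})\ge cn^{-1/2}$ with probability at least $1-\alpha'/3$.

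*Passage to a fixed function.* We use the standard device of a random function on a fine partition. Divide $[0,1)$ into $n^3$ equal cells and give each an independent fair sign. On $[0,1)\times[-1,0)$, let $f(u,v)$ be $a$ times the sign of the cell containing $u$. Let $f=0$ elsewhere.

Until a cell is revisited, the series with mean $f(x_{t-1},x_{t-2})$ can be coupled to agree with the $\widetilde P$ process, including its means. The conditional density of $x_t$ is at most one, so a revisit by date $n$ has probability at most $1/n$. Averaged over the signs, the event in the theorem has probability at least $1-\alpha-2\alpha'/3-1/n$. Some fixed choice of signs attains this bound. □

### B.5. Proof of Theorem 4.2

Let $v=B^2/(4\ln n)$ and $a_0=1-v$. In (4.2), first replace $f(x_{t-1})$ by independent variables $\mu_t\sim N(0,v)$. Given the past observations, $x_t$ is then $N(0,1+x_{t-1}^2/2)$. The observations therefore have exactly the law $P^0$, and the test accepts with probability at least $1-\alpha$.

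Lemma B.1, in the filtration that reveals $(\mu_t,e_t)$ at date $t$, gives

$$R_n(\mathcal M_{p,d})\ge\frac1n\sum_t\mu_t^2-\frac2n\sup_m\Big|\sum_t\mu_tm_t\Big|=v\{1+o_p(1)\}.$$

Clipping $\mu_1,\dots,\mu_n$ to $[-B,B]$ changes the path with probability at most $2ne^{-B^2/(2v)}=2/n$.

Now partition $\mathbb R$ into cells of length $n^{-3}$, and let $f$ take independent clipped $N(0,v)$ values on the cells. The coupling of Section B.4 fails with probability at most $1/n$. Averaged over $f$, the test accepts and $R_n(\mathcal M_{p,d})\ge v/2$ with probability at least $1-\alpha-o(1)$. Some fixed $f$ attains this bound. □

### B.6. Proof of Theorem 4.3

We first show that $\xi_t$ must be bounded. For $t>q$, write $e'_t=\xi_t/h_t+s_te_t$ with $s_t=\sigma_t/h_t$. For constants $a$ and $s>0$, Jensen's inequality gives $|a|\le\|a+se_t\|_j$, and hence $s\|e_t\|_j\le2\|a+se_t\|_j$. Applying this conditionally on $\mathcal F_{t-1}$ yields

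$$\|s_t\|_j\le2\|e'_t\|_j/\|e_t\|_j.$$

Let $j\to\infty$ along a subsequence on which the right side is bounded. There is a constant $C_1$ such that $\sigma_t\le C_1h_t$ almost surely for all $t>q$.

Fix $t\ge1$. Since $\varphi$ is positive, the event $\mathcal E=\{|y_t|\le1,\dots,|y_{t+q-1}|\le1\}$ satisfies $P_{t-1}(\mathcal E)>0$ almost surely. On $\mathcal E$, A2 gives

$$c|\varepsilon_t|\le\sigma_{t+q}\le C_1h_{t+q}\le CC_1.$$

Thus $|\xi_t|\le B_1$ almost surely on $\mathcal E$, for a constant $B_1$ free of $t$. Because $\xi_t$ is $\mathcal F_{t-1}$-measurable,

$$E\big[1\{|\xi_t|>B_1\}P_{t-1}(\mathcal E)\big]=0.$$

Hence $|\xi_t|\le B_1$ almost surely. In particular, $y_t$ has bounded fourth moments.

Discard the first $q$ dates and apply Theorem 3.1 twice to the series $\{y_t\}$, with baseline and forecast both zero. In its own filtration, this series has conditional mean zero, so $T_n=O_p(n^{-1/2})$. In $\{\mathcal F_t\}$, it has conditional mean $\xi_t$ and residuals $\varepsilon_t$. Both descriptions satisfy A1–A5 with common constants, so they lead to the same statistic $T_n$. It follows that $n^{-1}\sum_{t\le n}\xi_t^2=O_p(n^{-1/2})$. If $\{\xi_t\}$ is stationary, bounded convergence gives $E\xi_t^2=0$. □
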